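# A Sharp Supervision Threshold for Weak Matrix Factors with Random Loadings and Arbitrarily Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much predictive power a response needs for the weak factors of a factor-augmented matrix regression to be recoverable. The loadings are random and centered, and may be sparse or dense. The factors follow a linear process and the regression errors are Gaussian. The idiosyncratic array is independent of these and has bounded mean square, but its own dependence is unrestricted. Let $\Delta$ be the number of series divided by the factor strength, and let $\rho^2$ be the signal-to-noise ratio of the regression. Suppose that the sample size $T$ and the loading supports exceed a power of the logarithm of the array size, and that the factor strength exceeds the white-noise limit by a diverging factor. We show that the loading and factor spaces can then be estimated consistently when $T\rho^2$ is above $2\log\Delta$, and that every estimator fails for some noise when it is below. The constant $2$ is exact. A vector panel with dense loadings needs $T\rho^2$ at least of order $\min(\Delta,T)$. The estimator hides the true factor among many simulated ones. It establishes a statistical limit and is not known to be computable in polynomial time.

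**Keywords:** Factor-augmented matrix regression; Weak factors; Signal dilution; Minimax lower bound; List decoding

## 1 Introduction

A response can help to extract weak factors from a large panel, because it indicates which comovements matter. This is the idea behind supervised principal components and targeted predictors (Bair et al. 2006; Bai and Ng 2008). In many forecasting problems, however, the response is barely predictable, and it is not clear how much help it can give.

We study this issue in the matrix factor model of Wang, Liu and Chen (2019), combined with a predictive regression:
$$
X_t=RF_tC^\top+E_t,\qquad y_{t+h}=\alpha^\top F_t\beta+\varepsilon_{t+h},\qquad t=1,\dots,T. \tag{1}
$$
Here $X_t$ is $p_1\times p_2$ and $F_t$ is $k_1\times k_2$. The matrices $R^\top R$ and $C^\top C$ have orders $p_1^{\delta_1}$ and $p_2^{\delta_2}$. Define the factor strength, the dilution ratio and the regression signal-to-noise ratio by
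$$
\kappa=p_1^{\delta_1}p_2^{\delta_2},\qquad \Delta=\frac{p_1p_2}{\kappa},\qquad \rho^2=\frac{\operatorname{Var}(\alpha^\top F_t\beta)}{\operatorname{Var}(\varepsilon_t)}.
$$

Hou, Gao and Tsay (2026), hereafter HGT, show how dilution degrades the error bounds of the estimators of Chen and Fan (2023) and Yu et al. (2022). Their remedy is to screen rows and columns by their covariances with the response. It requires sparse loadings, $\rho^2$ bounded away from zero, and a sample size that is polynomial in the dimensions when both modes are weak. We ask: *what is the least supervision that overcomes dilution?*

We answer this question for centered random loadings, Gaussian regression errors, and noise that is independent of the signal and has bounded mean square. Under the growth conditions of Section 3, which reach the white-noise limit on factor strength, the threshold is
$$
T\rho^2=2\log\Delta. \tag{2}
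$$
Since $T\rho^2/2$ is approximately the information in the response, dilution costs $\log\Delta$ nats. The table compares conditions for consistency when $p_1=p_2=T=p$ and $\delta_1=\delta_2=\delta<1$, with $\gamma>0$ arbitrarily small.

| Result | Loadings | Noise | Strength | Response |
|---|---|---|---|---|
| HGT, no screening | fixed | weakly dependent | $\delta>4/5$ | not used |
| HGT, screening | fixed and sparse | weakly dependent | $\delta>1/2$ | $\rho^2$ bounded below |
| Theorem 1 | random, sparse or dense | any dependence, independent of the signal | $\delta>0$ | $\rho^2\ge(4+\gamma)(1-\delta)\log p/p$ |

The difficulty is that unrestricted noise can imitate a factor. Its energy suffices for about $\Delta$ independent copies of the signal, and it can resemble the signal along many more directions than that. Our estimator first adds slightly more than $\Delta$ simulated signals to the data. The noise is then a small relative perturbation of a sum of random signals. The three-way structure of rows, columns and time allows almost all terms of this sum to be recovered. The true term is exchangeable with simulated ones, so it is unlikely to be among those lost. The response is used last, to choose among about $\Delta$ candidates.

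Three lines of work are close to ours. The first concerns weak factors. Bai and Ng (2023) and Fan, Yan and Zheng (2024) treat vector panels with weakly dependent errors, and Giglio, Xiu and Zhang (2023) add supervision. For three-way arrays, Montanari and Richard (2014) and Zhang and Xia (2018) find the statistical limit under independent Gaussian entries. Han et al. (2024) allow cross-sectional correlation in serially independent Gaussian noise. With random loadings, we reach the independent-entry limit without restricting the dependence of the noise.

The second is list decoding for arbitrarily varying channels (Csiszár and Narayan 1991; Hughes 1997; Hosseinigoki and Kosut 2019). There the necessary list size is the ratio of jamming power to signal power, and our lower bound borrows the device of superposing false codewords. The achievability results in that literature design the codebook. Here the model dictates it, and Theorem 3 shows that the analogous conclusion fails for vector factor models.

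The third is uniqueness of tensor decompositions (Kruskal 1977; Bhaskara, Charikar and Vijayaraghavan 2014). Ge and Ma (2015) and Ma, Shi and Steurer (2016) recover nearly $p^{3/2}$ random components of a $p\times p\times p$ tensor. We take from them the idea that near-maximizers of the tensor lie near its components. We need this property for up to $o(p^2)$ components, and also for sparse loadings and matrix-valued factors. Hiding one instance among self-generated copies is familiar from direct-product arguments in complexity theory.

We make three contributions in the setting just described. First, the predictors alone yield a list of slightly more than $\Delta$ candidates that contains the true factor structure, and no list of size $o(\Delta)$ does. Second, we prove (2) as a special case of an exact first-order trade-off between list size and supervision. Third, we show that the strength condition, the independence of the noise from the loadings, and the matrix structure are each needed.

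Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Put $k=k_1k_2$, $N=p_1p_2T$ and $\ell=\log N$. The matrices $\mathbf X$, $\mathbf E$ and $\mathbf F$ have $t$th rows $\operatorname{vec}(X_t)^\top$, $\operatorname{vec}(E_t)^\top$ and $\operatorname{vec}(F_t)^\top$. Thus $\mathbf X=\mathbf F(C\otimes R)^\top+\mathbf E$. The responses form the vector $y=\mu+\varepsilon$, where $\mu=\mathbf F(\beta\otimes\alpha)$.

## 2 Methodology

### 2.1 Random Loadings and the Estimation Target

For $m=1,2$, let $s_m\in[p_m^{\delta_m},p_m]$ be the expected support size. The loading rows and the factors are
$$
R_{i\cdot}=\Big(\frac{p_1^{\delta_1}}{s_1}\Big)^{1/2}b_{1i}\xi_{1i},\qquad
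C_{i\cdot}=\Big(\frac{p_2^{\delta_2}}{s_2}\Big)^{1/2}b_{2i}\xi_{2i},\qquad
\operatorname{vec}(F_t)=\sum_{u\ge0}\Psi_u\xi_{3,t-u}. \tag{3}
$$
The $b_{mi}$ are Bernoulli$(s_m/p_m)$. Each sequence $\{\xi_{mi}\}_i$ is i.i.d. with mean zero and identity covariance, in dimensions $k_1$, $k_2$ and $k$ respectively. All these variables are independent. The choice $s_m=p_m^{\delta_m}$ gives the sparsity level of HGT, and $s_m=p_m$ gives dense weak loadings. Write $\Sigma=\operatorname{Cov}\{\operatorname{vec}(F_t)\}$.

The three laws of the $\xi$'s and the coefficients $\Psi_u$ form the *design*, which is unknown. A design is *simple* if these laws have finite support, only finitely many $\Psi_u$ are nonzero, and $\Sigma\succeq I/(2K)$. The constant $K$ is that of Section 3.

The target is the triple $\mathcal T=(P_R,P_C,P_F)$ of orthogonal projections onto the column spaces of $R$, $C$ and $\mathbf F$. For a triple $\widehat{\mathcal T}$ of projections with ranks $(k_1,k_2,k)$, define its distance from and overlap with $\mathcal T$ by
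$$
D(\widehat{\mathcal T},\mathcal T)=\max_{*\in\{R,C,F\}}\|\widehat P_*-P_*\|,\qquad
\operatorname{ov}(\widehat{\mathcal T},\mathcal T)=\max_{*\in\{R,C,F\}}\|\widehat P_*P_*\|.
$$
An *$M$-list estimator* is a possibly randomized rule that returns at most $M$ triples. It is *consistent* if the smallest distance tends to zero in probability. It is *uninformative* if the largest overlap tends to zero in probability. Ordinary estimation is the case $M=1$.

### 2.2 Augmentation with Artificial Factors

Fix an accuracy $r\in(0,1/10)$. Choose $q$ simple designs that approximate every admissible design, as specified in Section S.B. Choose an integer $J_0$ such that $J_0/\Delta$ diverges slowly.

Draw $J_0$ independent components $(R_j,C_j,\mathbf F_j)$ from each of the $q$ designs. Put $J=qJ_0+1$ and form
$$
Z=\Big(\frac{2K}{T\kappa}\Big)^{1/2}\Big\{\mathbf X+\sum_{j=1}^{J-1}\mathbf F_j(C_j\otimes R_j)^\top\Big\}. \tag{4}
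$$

### 2.3 Projection and Candidate Extraction

Let $K'$ bound the norms of the $\xi$'s in the chosen designs. Define $\mathcal X_3=\{x\in\mathbb R^T:\|x\|\le2\}$ and, for $m=1,2$,
$$
\mathcal X_m=\{x\in\mathbb R^{p_m}:\ \|x\|\le2,\ \|x\|_\infty\le2K's_m^{-1/2},\ |\operatorname{supp}x|\le2s_m\}.
$$
An *atom* is a matrix $a=G(V\otimes U)^\top$, where $U$, $V$ and $G$ have $k_1$, $k_2$ and $k$ orthonormal columns lying in $\mathcal X_1$, $\mathcal X_2$ and $\mathcal X_3$. It represents the triple $\mathcal T(a)=(UU^\top,VV^\top,GG^\top)$. A family of atoms is *separated* if its pairwise Frobenius distances are at least $r$.

Put $c=r^2/(25k)$. Let $\mathcal K$ be the closed convex set of $T\times p_1p_2$ matrices $H$ that satisfy
$$
\|H(V\otimes U)\|\le1\quad\text{for all }U,V\text{ as above}, \tag{5}
$$
$$
\sum_{a\in\mathcal S}\big(\langle H,a\rangle-k+c\big)_+\le cJ\quad\text{for every separated family }\mathcal S. \tag{6}
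$$
Constraint (5) implies $\langle H,a\rangle\le k$ for every atom. Constraint (6) limits the number of distinct atoms that come close to this bound.

Let $\widehat Y$ be the Frobenius projection of $Z$ onto $\mathcal K$. The candidates are a maximal separated family of atoms with $\langle\widehat Y,a\rangle>k-c/2$, built greedily from a fixed countable dense set of atoms. By (6), there are at most $2J$ of them. Every atom with $\langle\widehat Y,a\rangle>k-c/2$ is within $r$ of a candidate.

### 2.4 Response-Guided Selection

Regress $y$ on the factor space of each candidate. Return the $M$ candidates with the largest values of $\|\widehat P_Fy\|$.

## 3 Theoretical Results

We let $p_1,p_2,T\to\infty$. The numbers $k_1,k_2$ and $\delta_1,\delta_2\in(0,1]$ are fixed, with $\min(\delta_1,\delta_2)<1$. Hence $\kappa$ and $\Delta$ both diverge. Fix a constant $K\ge3k^2$.

**Assumption 1 (Random loadings).** The loadings follow (3), with $\mathbb E\|\xi_{1i}\|^4\le K$ and $\mathbb E\|\xi_{2i}\|^4\le K$.

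**Assumption 2 (Factor process).** The factors follow (3), with $\mathbb E\|\xi_{3t}\|^4\le K$, $\|\Psi_u\|\le K/(1+u)$ and $\Sigma\succeq I/K$.

**Assumption 3 (Idiosyncratic array).** $\mathbf E$ is independent of the variables in (3), and $\mathbb E\|\mathbf E\|_F^2\le KN$.

**Assumption 4 (Regression error).** The $\varepsilon_t$ are i.i.d. $\mathcal N(0,1)$, independent of $\mathbf E$ and the variables in (3) jointly.

Assumption 3 involves no centering, stationarity, mixing or cross-sectional condition. The noise may be deterministic or may contain strong factors of its own. The unit variance in Assumption 4 is a normalization.

Put $d_m=s_m\log(ep_m/s_m)$ for $m=1,2$. We use two growth conditions:
$$
\min(s_1,s_2,T)\ge\ell^{10}, \tag{G1}
$$
$$
T\kappa/(d_1+d_2)\to\infty. \tag{G2}
$$

### 3.1 Recovery above the Threshold

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–4, (G1) and (G2) hold, and fix $\gamma>0$.*

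*(I) If $M/\Delta\to\infty$, there is a consistent $M$-list estimator that does not use $y$.*

*(II) There is a consistent $M$-list estimator if*
$$
\log M+T\rho^2/2\ge(1+\gamma)\log\Delta.
$$
*In particular, $\mathcal T$ can be estimated consistently if $T\rho^2\ge2(1+\gamma)\log\Delta$.*

*Consistency is uniform over the models that satisfy these conditions. The estimators use $K,k_1,k_2,s_1,s_2$ and $\kappa$. They do not use the design, the noise law, $\alpha$ or $\beta$.*

**Remark 1.** (i) The response involves only one linear combination of the factors, yet all $k_1k_2$ factors and both loading spaces are recovered. No entrywise signal condition such as Assumption 10 of HGT is needed.

(ii) Theorem 1 does not contain the results of HGT. They allow fixed loadings, and they obtain exact supports, rates and limit distributions from a fast algorithm.

(iii) When $s_m=p_m^{\delta_m}$, the persistence theory of the lasso (Greenshtein and Ritov 2004) already suggests that logarithmic supervision is enough to fit $\mu$. In that case the new points are the constant and the recovery of all three spaces.

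### 3.2 Impossibility below the Threshold

**Theorem 2 (Lower bound).** *Suppose (G1) and Assumption 4 hold. Fix $\gamma>0$ and a simple design that satisfies Assumptions 1 and 2. There is a strictly stationary noise with uncorrelated cells that satisfies Assumption 3 and for which the following hold, even if the design, the noise law, $\alpha$ and $\beta$ are known.*

*(I) If $M/\Delta\to0$, every $M$-list estimator that does not use $y$ is uninformative.*

*(II) If $\log M+T\rho^2/2\le(1-\gamma)\log\Delta$, every $M$-list estimator is uninformative.*

*(III) Let $k=1$ and $p_1=p_2=s_1=s_2=p$, and let the $\xi_{1i}$, $\xi_{2i}$ and $F_t$ be independent random signs. Suppose $\Delta'=\min\{\Delta,\Delta^2/(Tp)\}\to\infty$. Then (I) and (II) hold with $\Delta'$ in place of $\Delta$, for a noise that also satisfies the weak-dependence Assumptions 4–8 of HGT.*

**Remark 2.** Take $p_1=p_2=T=p$ and $\delta_1=\delta_2=\delta$. Theorems 1 and 2 place the threshold at $T\rho^2=4(1-\delta)\log p$. For dense loadings with $\delta<1/2$, adding the moment conditions of HGT leaves it between $4(1-2\delta)\log p$ and $4(1-\delta)\log p$. The noise in Theorem 2 contains loadings that are drawn only once, so it does not satisfy the mixing condition in their Assumption 2.

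### 3.3 The Role of Each Condition

**Theorem 3.** *Suppose (G1) and Assumption 4 hold. In (I) and (II), fix a simple design and let $\mathbf E$ have i.i.d. $\mathcal N(0,1)$ entries, independent of the signal.*

*(I) If $T\kappa=o(d_1)$, then $\Pr(\|\widehat P_R-P_R\|\le1/4)\to0$ for every estimator and every $\rho$.*

*(II) If $\kappa(1+T\rho^2)=o(d_1)$, the same holds for every estimator that depends only on $y$ and $\sum_ty_{t+h}X_t$.*

*(III) Let $k=1$ and $s_2=p_2$, and let the $\xi_{2i}$ and $F_t$ be i.i.d. standard normal. There is a noise with $\mathbb E\|\mathbf E\|_F^2\le N$, independent of $(C,\mathbf F)$ but not of $R$, such that every estimator has $\|\widehat P_FP_F\|\to0$ in probability when*
$$
T\rho^2=o\{\min(\Delta,T)\}.
$$
*The same conclusion holds in the vector model $p_1=1$, $R=1$, $\delta_2<1$, where this noise is independent of the whole signal.*

*Parts (I) and (II) hold symmetrically for the column loadings.*

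**Remark 3.** Part (I) shows that (G2) is sharp up to an arbitrarily slowly diverging factor. Part (II) explains why our estimator uses the response last. For dense loadings with $p_1=p_2=T=p$ and $\delta<1/2$, the marginal covariances determine the loadings only if $T\rho^2$ is at least of order $p^{1-2\delta}$, even in white noise. Part (III) shows that the matrix structure reduces the required supervision exponentially when $\Delta\le T$.

## 4 Conclusion

With centered random loadings and independent noise of bounded mean square, dilution does not raise the order of factor strength needed for recovery. It creates an ambiguity among about $\Delta$ factor structures. Under our assumptions, a response resolves this ambiguity at $T\rho^2=2\log\Delta$.

Two questions remain open. One is how much of this range can be reached in polynomial time. The other is whether logarithmic supervision suffices for fixed loadings under high-order moment conditions on the noise.

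---

# Supplementary Material

## S.A Technical Lemmas

In Lemmas 1–3, (G1) holds and there are $J\le N$ independent components $(R_j,C_j,\mathbf F_j)$, $j=0,\dots,J-1$. Each is drawn from a prescribed member of a fixed finite collection of simple designs. The constants $c_0$ and $C_0$, and those hidden in $\lesssim$, may depend on this collection. Define
$$
U_j=p_1^{-\delta_1/2}R_j,\qquad V_j=p_2^{-\delta_2/2}C_j,\qquad G_j=T^{-1/2}\mathbf F_j\Sigma_j^{-1/2},
$$
$$
Y_j=G_j(V_j\otimes U_j)^\top,\qquad Y=\sum_jY_j.
$$
We also write $(W_{1j},W_{2j},W_{3j})=(U_j,V_j,G_j)$ and $(n_1,n_2,n_3)=(p_1,p_2,T)$. Put $s_3=d_3=T$ and $d=\max_md_m$. Then $d_m\le n_m$ and $d_m\le2\ell s_m$ for each $m$.

**Lemma 1.** *With probability tending to one, every $U_j$ and $V_j$ has at most $2s_1$ and $2s_2$ nonzero rows respectively, and*
$$
\|W_{mi}^\top W_{mj}-1\{i=j\}I\|\le\nu:=C_0\ell^{-9/2}\quad\text{for all }m,i,j.
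$$

*Proof.* Chernoff's inequality bounds the supports. For $m=1,2$, an entry of $W_{mi}^\top W_{mj}$ is a sum of independent terms of size $O(1/s_m)$ with total variance $O(1/s_m)$. For $m=3$, it is an average of $T$ bounded, finitely dependent terms, which splits into a fixed number of sums of independent terms. Bernstein's inequality bounds each deviation by $C_0(\ell/s_m)^{1/2}$ with probability $1-O(N^{-3})$. Apply a union bound and (G1). ∎

We record three consequences of this event. For $x=(x_1,x_2,x_3)$, put $w_{mj}=\|W_{mj}^\top x_m\|$ and $Y_j(x)=x_3^\top Y_j(x_2\otimes x_1)$, and let $Y(x)=\sum_jY_j(x)$. Then $|Y_j(x)|\le w_{1j}w_{2j}w_{3j}$. Since $\ell^4\nu\to0$, uniformly over index sets with $|B|=O(\ell^4)$,
$$
\sum_{j\in B}w_{mj}^2\le\{1+o(1)\}\|x_m\|^2,\qquad \Big\|\sum_{j\in B}Y_j\Big\|\le1+o(1). \tag{S.1}
$$

Next, let $P_j$ project onto the columns of $W_{mj}$. For fixed $r$ and any projection $P$ of rank at most $k$,
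$$
\#\{j:\|PP_j\|>r\}\le2k/r^2. \tag{S.2}
$$
Otherwise, summing over $\lfloor2k/r^2\rfloor+1$ such indices would give $2k<\operatorname{tr}(P\sum_jP_j)\le k\{1+o(1)\}$.

Finally, replace each $W_{mj}$ in $Y_j$ by $W_{mj}(W_{mj}^\top W_{mj})^{-1/2}$. This gives an atom $a_j$ with the same row space as $Y_j$, and $\|a_j-Y_j\|_F=O(\nu)$. The atoms $a_j$ form a separated family.

The next lemma says that, in any one direction, only a few components matter.

**Lemma 2.** *Suppose $Jd/N\to0$. There is a sequence $\eta\to0$ such that the following holds with probability tending to one. For every $x\in\mathcal X_1\times\mathcal X_2\times\mathcal X_3$, there is a set $B(x)$ with $|B(x)|\le5\ell^4$ such that*
$$
\Big|\sum_{j\notin B}Y_j(x)\Big|\le\eta\quad\text{whenever }B\supseteq B(x)\text{ and }|B|\le10k\ell^4.
$$

*Proof. Step 1: tail bounds.* Let $\zeta$ be the inner product of a column of $W_{mj}$ with a fixed $v\in\mathcal X_m$. We claim that
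$$
\mathbb Ee^{\lambda\zeta}\le e^{C_0\lambda^2/n_m}\ \ (|\lambda|\le s_m),\qquad
\mathbb Ee^{\lambda\zeta^2}\le e^{C_0\lambda/n_m}\ \ (0\le\lambda\le c_0s_m). \tag{S.3}
$$
For $m=3$, Hoeffding's lemma shows that $\zeta$ is sub-Gaussian with variance proxy $O(1/T)$, which gives both bounds.

For $m=1,2$, the variable $\zeta$ is a sum of independent centered terms of size $O(1/s_m)$ with total variance at most $4/n_m$. This gives the first bound. Given the Bernoulli variables, $\zeta$ is sub-Gaussian with proxy $\sigma^2=K'^2s_m^{-1}\sum_ib_{mi}v_i^2$. Here $\sigma^2\lesssim1/s_m$ and $\mathbb E\sigma^2\lesssim1/n_m$. Hence
$$
\mathbb Ee^{\lambda\zeta^2}\le\mathbb E(1-2\lambda\sigma^2)^{-1/2}\le1+2\lambda\mathbb E\sigma^2,
$$
which gives the second bound.

Now take independent $\zeta_j$ that satisfy (S.3), and weights $|z_j|\le z$. By Chernoff's method, with probability at least $1-3e^{-u}$,
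$$
\sum_jz_j^2\zeta_j^2\lesssim\frac{\sum_jz_j^2}{n_m}+\frac{z^2u}{s_m},\qquad
\Big|\sum_jz_j\zeta_j\Big|\lesssim\Big(\frac{u\sum_jz_j^2}{n_m}\Big)^{1/2}+\frac{zu}{s_m}. \tag{S.4}
$$

*Step 2: a bound on a net.* The three modes now play symmetric roles, so renumber them to have $d_1\ge d_2\ge d_3$. Fix $\epsilon\in(0,1/10)$, and let constants in this step depend on it.

On each fixed support, $\mathcal X_m$ is a symmetric convex body. A volume argument therefore gives a set $\mathcal N_m\subset\mathcal X_m$ with $\log|\mathcal N_m|\lesssim d_m$, such that each $v\in\mathcal X_m$ has some $v'\in\mathcal N_m$ with $v-v'\in\epsilon\mathcal X_m$.

Put $\tau=\ell^{-2}$. For a net point $x$, let $B(x)=\{j:w_{3j}>\tau\}$. This set depends only on mode 3, and (S.1) gives $|B(x)|\le5\ell^4$.

Each $Y_j(x)$ is a sum of $k$ products $\zeta_{1j}\zeta_{2j}\zeta_{3j}$, and we treat one product at a time. We apply (S.4) three times, with $u$ a large multiple of $d_3$, $d_2$ and $d_1$ in turn. Each conclusion holds with probability tending to one.

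First, a union bound over $\mathcal N_3$ gives
$$
\sum_j\zeta_{3j}^2\lesssim J/n_3+\ell.
$$
Second, condition on mode 3. A union bound over $\mathcal N_2\times\mathcal N_3$ gives
$$
Q:=\sum_{j\notin B(x)}\zeta_{2j}^2\zeta_{3j}^2\lesssim\frac{J}{n_2n_3}+\frac{\ell}{n_2}+\tau^2\ell.
$$
Third, condition on modes 2 and 3. Lemma 1 gives $|\zeta_{2j}\zeta_{3j}|\le4\tau$ outside $B(x)$. A union bound over the whole net gives
$$
\Big|\sum_{j\notin B(x)}\zeta_{1j}\zeta_{2j}\zeta_{3j}\Big|
\lesssim\Big(\frac{d_1Q}{n_1}\Big)^{1/2}+\tau\ell
\lesssim\Big(\frac{Jd}{N}+\frac{\ell}{n_2}+\tau^2\ell\Big)^{1/2}+\tau\ell=o(1).
$$
Enlarging $B(x)$ to a set $B$ of the allowed size changes the sum by at most $\tau\sum_{j\in B}w_{1j}w_{2j}\le5\tau$. This proves the claim on the net.

*Step 3: removing the net.* By (S.1), the trilinear form $\sum_{j\in B}Y_j(\cdot)$ is bounded by $9$ on $\mathcal X_1\times\mathcal X_2\times\mathcal X_3$. Hence $|Y(\cdot)|\le10$ on the net. Moving from $x$ to its net point $x'$ changes any trilinear form by at most $3\epsilon$ times its supremum. It follows that $\sup|Y(\cdot)|\le15$.

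Set $B(x)=B(x')$. The sum in the lemma is then at most $72\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

**Lemma 3.** *Suppose $Jd/N\to0$. With probability tending to one, the following hold.*

*(i) $\|Y(V\otimes U)\|\le1+o(1)$, uniformly over the $U,V$ in (5).*

*(ii) $\max_j\|Y(V_j\otimes U_j)-G_j\|=o(1)$.*

*(iii) Every atom with $\langle Y,a\rangle>k-c$ satisfies $\min_j\|a-a_j\|_F<r/2$.*

*Proof.* For (i), fix a unit vector $g\in\mathbb R^T$. Let $B$ be the union of the sets $B(u,v,g)$ over the columns $u$ of $U$ and $v$ of $V$. Lemma 2 gives $\|g^\top\sum_{j\notin B}Y_j(V\otimes U)\|\le\sqrt k\,\eta$, and (S.1) bounds the remaining terms.

For (ii), let $u$ and $v$ be columns of $U_j$ and $V_j$. Apply Lemma 2 with $B=B(u,v,g)\cup\{j\}$. The $j$th term is the inner product of $g$ with the corresponding column of $G_j$, up to $O(\nu)$. The other terms in $B$ total $O(\ell^4\nu^2)$.

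For (iii), write $\langle Y,a\rangle=\sum_{i,i'}Y(u_i,v_{i'},g_{ii'})$ in terms of the columns of $U$, $V$ and $G$. Each of these $k$ terms is at most $1+o(1)$, so each is at least $1-c-o(1)$.

Fix one term, with argument $x$, and put $\pi_j=w_{1j}w_{2j}$. By (S.1) and the Cauchy–Schwarz inequality, $\sum_{j\in B(x)}\pi_j\le1+o(1)$ and
$$
1-c-o(1)\le\sum_{j\in B(x)}\pi_jw_{3j}\le\{1+o(1)\}\Big(\sum_{j\in B(x)}\pi_j^2\Big)^{1/2}\le\{1+o(1)\}\max_{j\in B(x)}\pi_j^{1/2}.
$$
Thus some $j$ has $\pi_j\ge1-2c-o(1)$. The other indices contribute at most $2c+o(1)$, so $Y_j(x)\ge1-3c-o(1)$.

For this $j$, both $w_{1j}$ and $w_{2j}$ exceed $0.9$. By (S.1), $j$ is therefore determined by $u_i$ alone, and also by $v_{i'}$ alone. Hence it is the same for all $(i,i')$. Summing the $k$ bounds gives $\langle a_j,a\rangle\ge k-3kc-o(1)$. Therefore $\|a-a_j\|_F^2\le6kc+o(1)<r^2/4$. ∎

The lower bounds use a standard change of measure.

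**Lemma 4.** *Let $\vartheta$ have law $\Pi$, and observe $O=m(\vartheta)+e$, where $e\sim\mathcal N(0,I)$ is independent of $\vartheta$. Suppose $\Pi\{\mathcal E(o)\}\le\pi_0$ for every $o$. Then, for every $L$,*
$$
\Pr\{\vartheta\in\mathcal E(O)\}\le\pi_0e^L+\Pr\{\|m(\vartheta)\|^2/2+\langle m(\vartheta),e\rangle>L\}.
$$

*Proof.* The expression in the last probability is the log-likelihood ratio against the law under which $O\sim\mathcal N(0,I)$ independently of $\vartheta$. Under that law, the event on the left has probability at most $\pi_0$. ∎

We apply Lemma 4 conditionally on side information, which includes any randomization used by the estimator.

## S.B Recovery above the Threshold

We first note that any two atoms satisfy
$$
D\{\mathcal T(a),\mathcal T(a')\}\le\|a-a'\|_F. \tag{S.5}
$$
Indeed, projections of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$. Atoms are partial isometries, so $\|(I-P_F')P_F\|=\|(I-P_F')(a-a')\|$. The same argument applies to their row spaces. Finally, $\|(I-P_R')u\|\le\|(I-P_C'\otimes P_R')(v\otimes u)\|$ for unit vectors $u$ and $v$, and likewise for $P_C'$.

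**Proposition 1.** *Suppose Assumptions 1–3, (G1) and (G2) hold, and let $\omega\to\infty$. There are a sequence $r\to0$ and a rule based only on $\mathbf X$ that returns at most $\omega\Delta$ triples. Uniformly over the models, with probability tending to one:*

*(a) some triple is within distance $2r$ of $\mathcal T$;*

*(b) every triple at a larger distance has $\|\widehat P_FP_F\|\le3r$.*

*Proof.* We fix $r$ until the last step, and consider an arbitrary sequence of models.

*Step 1: approximating the design.* The laws allowed for the $\xi$'s form a totally bounded set in the quadratic Wasserstein distance. Each is a limit of finitely supported laws with mean zero and identity covariance, obtained by discretizing, recentering and whitening. The allowed sequences $(\Psi_u)$ form a totally bounded set in $\ell_2$.

For any $\epsilon>0$, we can therefore choose finitely many simple designs with the following property. The true component can be coupled with a component $(R_0,C_0,\mathbf F_0)$ from one of them so that $\|\Sigma-\Sigma_0\|\le\epsilon$ and
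$$
\mathbb E\big\{\|p_1^{-\delta_1/2}R-U_0\|_F^2+\|p_2^{-\delta_2/2}C-V_0\|_F^2+T^{-1}\|\mathbf F-\mathbf F_0\|_F^2\big\}\le\epsilon. \tag{S.6}
$$
The coupling keeps the Bernoulli variables and couples the $\xi$'s one at a time. It is independent of $\mathbf E$ and of the artificial components.

Let $Z'$ be (4) with the true component replaced by component $0$. By Lemma 1, with probability tending to one, the singular values of $U_0$, $V_0$ and $T^{-1/2}\mathbf F_0$ lie between positive constants that depend only on $K$. By Markov's inequality, we can choose $\epsilon=\epsilon(r,k,K)$ so that, with probability at least $1-r-o(1)$,
$$
\|Z-Z'\|_F\le\frac{c}{8\sqrt k},\qquad D\{\mathcal T,\mathcal T(a_0)\}\le r. \tag{S.7}
$$
This fixes the $q$ designs. Take
$$
J_0=\big\lceil\Delta\min(\omega,T\kappa/d)^{1/2}\big\rceil.
$$
Condition (G2) and $\kappa\to\infty$ give $T\kappa/d\to\infty$. Since $N=T\kappa\Delta$, we have $J/\Delta\to\infty$, $Jd/N\to0$, and eventually $2J\le\omega\Delta$.

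*Step 2: a feasible point.* Work on the events of Lemmas 1–3. Let $Y^*=Y/(1+\eta')$, where $\eta'\downarrow0$ is chosen from Lemma 3(i) so that $Y^*$ satisfies (5).

For $H=Y^*$, each term of (6) is at most $c$. By Lemma 3(iii), a term is positive only if its atom is at distance less than $r/2$ from some $a_j$. A separated family contains at most $J$ such atoms. Hence $Y^*\in\mathcal K$.

*Step 3: the projection keeps almost all components.* Put $\Lambda_j=(2K\Sigma_j)^{1/2}-I\succeq0$. Then
$$
Z'=Y+A+\widetilde E,\qquad A=\sum_jG_j\Lambda_j(V_j\otimes U_j)^\top,
$$
where $\widetilde E$ is the rescaled noise. Assumption 3 gives $\|\widetilde E\|_F^2=O_p(\Delta)=o_p(J)$.

Let $\widehat Y'$ be the projection of $Z'$ onto $\mathcal K$. By (5) and Lemma 1,
$$
\langle A,\widehat Y'\rangle\le\sum_j\operatorname{tr}\Lambda_j+o(J).
$$
By Lemma 3(ii),
$$
\langle A,Y^*\rangle=\sum_j\operatorname{tr}\Lambda_j+o(J),\qquad \|Y\|_F^2=kJ+o(J).
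$$
The variational inequality for convex projections now gives
$$
\|\widehat Y'-Y^*\|_F^2\le\langle Z'-Y^*,\widehat Y'-Y^*\rangle\le o(J)+o_p(\sqrt J)\,\|\widehat Y'-Y^*\|_F.
$$
Thus $\|\widehat Y'-Y\|_F^2=o_p(J)$, and so $\langle\widehat Y',Y\rangle=kJ+o_p(J)$. Since $a_j$ and $Y_j$ have the same row space, (5) gives $\langle\widehat Y',a_j-Y_j\rangle=O(\nu)$. Consequently
$$
\sum_j\big(k-\langle\widehat Y',a_j\rangle\big)=o_p(J), \tag{S.8}
$$
and every term of this sum is nonnegative.

*Step 4: there are few spurious atoms.* Call an atom *spurious* if $\langle\widehat Y',a\rangle\ge k-3c/4$ and its distance from every $a_j$ is at least $r$. Let $\mathcal S$ be a maximal separated family of spurious atoms. Applying (6) to $\mathcal S\cup\{a_0,\dots,a_{J-1}\}$ gives
$$
\frac c4|\mathcal S|+cJ-\sum_j\big(k-\langle\widehat Y',a_j\rangle\big)\le cJ.
$$
By (S.8), $|\mathcal S|=o_p(J)$.

The factor projection of an atom $a$ is $aa^\top$. Call an index $j$ *good* if $\langle\widehat Y',a_j\rangle\ge k-c/4$ and $\|aa^\top a_ja_j^\top\|\le2r$ for every spurious atom $a$.

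By (S.8), the first requirement fails for $o_p(J)$ indices. Every spurious atom is within $r$ of $\mathcal S$. By (S.5) and (S.2), the second requirement therefore fails for at most $2k|\mathcal S|/r^2=o_p(J)$ indices.

*Step 5: exchangeability.* Declare no index good when the event of Lemma 1 fails. Component $0$ and the $J_0$ artificial components of the same design are i.i.d. They are independent of $\mathbf E$ and of the other artificial components. Permuting them leaves $Z'$ unchanged and permutes the good indices. Since $J=O(J_0)$, bounded convergence gives
$$
\Pr(0\text{ is not good})\le\frac{\mathbb E\,\#\{j:j\text{ is not good}\}}{J_0+1}\to0.
$$

*Step 6: returning to the observed data.* Suppose that $0$ is good and (S.7) holds. Convex projections are nonexpansive, so $|\langle\widehat Y-\widehat Y',a\rangle|\le c/8$ for every atom. In particular $\langle\widehat Y,a_0\rangle>k-c/2$, so some candidate is within $r$ of $a_0$. With (S.5) and (S.7), this gives (a).

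Every candidate has $\langle\widehat Y',a\rangle>k-5c/8$. It is therefore either spurious or within $r$ of some $a_j$. Unless it is within $r$ of $a_0$, we have $\|aa^\top a_0a_0^\top\|\le2r$. This follows from goodness in the first case, and from (S.5) and Lemma 1 in the second. With (S.7), this gives (b).

For each fixed $r$, the worst-case failure probability is thus eventually at most $2r$, and the list eventually has at most $\omega\Delta$ members. Letting $r$ decrease sufficiently slowly proves the proposition. ∎

**Proof of Theorem 1.** Part (I) is Proposition 1 with $\omega=M/\Delta$.

For (II), take $\omega=\log\Delta$ and put $z=\sqrt T\rho$. Since $\epsilon$ in (S.6) is arbitrary, Lemma 1 gives $T^{-1}\mathbf F^\top\mathbf F-\Sigma=o_p(1)$ uniformly over designs. Hence $\|\mu\|=z\{1+o_p(1)\}$.

Condition on the signal and the candidate list, which are independent of $\varepsilon$. Call a candidate *near* if it is within $2r$ of $\mathcal T$, and *far* otherwise. Fix one near candidate. With probability tending to one, its score is at least $\{1-o(1)\}z-(\log\Delta)^{1/4}$. By Proposition 1(b), a far candidate has score at most $o(1)z+\|\widehat P_F\varepsilon\|$.

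Put $z_0=\min[z,\{2(1+\gamma)\log\Delta\}^{1/2}]$. A far candidate can tie or beat the near one only if
$$
\|\widehat P_F\varepsilon\|\ge z_0-o(\sqrt{\log\Delta}).
$$
Gaussian concentration gives $\Pr(\|\widehat P_F\varepsilon\|\ge\sqrt k+u)\le e^{-u^2/2}$ for $u\ge0$. The expected number of candidates that meet the displayed bound is therefore at most
$$
\Delta^{1+o(1)}e^{-z_0^2/2}\le M\Delta^{-\gamma+o(1)}.
$$
By Markov's inequality, there are fewer than $M$ of them with probability tending to one. The $M$ highest scores then include a near candidate. ∎

## S.C Impossibility below the Threshold

**Proof of Theorem 2.** Let $J=\lfloor\Delta/\operatorname{tr}\Sigma\rfloor$. Draw $J-1$ independent copies of the true component, and set
$$
E_t=\sum_{j=1}^{J-1}R_jF_{jt}C_j^\top. \tag{S.9}
$$
This process is strictly stationary. Distinct cells are uncorrelated at all lags, because the loading rows are independent and centered. Each entry has variance $(J-1)\operatorname{tr}\Sigma/\Delta\le1$, so Assumption 3 holds.

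Reveal all $J$ components to the estimator in uniformly random order. They determine $\mathbf X$. Given them, the position $\vartheta$ of the true component is uniform, and $y\sim\mathcal N(\mu_\vartheta,I)$, where $\mu_j=\mathbf F_j(\beta\otimes\alpha)$.

Fix $r>0$. On the event of Lemma 1, (S.2) shows that any $M$ triples have overlap greater than $r$ with at most $6kM/r^2$ components. An estimator that ignores $y$ therefore achieves such an overlap with the truth with probability at most $\pi_0+o(1)$, where $\pi_0=6kM/(r^2J)$. This proves (I).

Under the condition of (II), $T\rho^2=O(\log\Delta)$. Hence
$$
\|\mu\|^2/2+\langle\mu,\varepsilon\rangle=T\rho^2/2+o_p(\log\Delta).
$$
Apply Lemma 4 with $L=T\rho^2/2+(\gamma/2)\log\Delta$. The probability of an overlap greater than $r$ is at most $O(\Delta^{-\gamma/2})+o(1)$. This proves (II).

For (III), use (S.9) with $J=\lfloor\Delta'\rfloor$. The two arguments above apply with $\Delta'$ in place of $\Delta$. It remains to check Assumptions 4–8 of HGT. The noise entries are
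$$
e_{tij}=\Delta^{-1/2}\sum_{m=1}^{J-1}f_{mt}r_{mi}c_{mj},
$$
where all $f_{mt}$, $r_{mi}$ and $c_{mj}$ are independent signs. The entries are uncorrelated, have a common variance $\sigma^2\le1$, and are independent of $\mathbf F$. This gives all the second-order conditions.

The normalized loading-weighted sums in their Assumption 6 have the form $\Delta^{-1/2}\sum_mZ_m$. The $Z_m$ are independent and centered, with bounded moments of every order. Since $J\le\Delta$, Rosenthal's inequality gives the required bounds.

For index triples $x_1,\dots,x_4$,
$$
\operatorname{Cov}(e_{x_1}e_{x_2},e_{x_3}e_{x_4})=\sigma^4\big(1\{x_1=x_3,x_2=x_4\}+1\{x_1=x_4,x_2=x_3\}\big)+\chi.
$$
The cumulant $\chi$ satisfies $|\chi|\le2J/\Delta^2$. It vanishes unless every time, row and column index occurs an even number of times.

Each fourth-order sum in their Assumptions 4, 5 and 7 fixes $(x_1,x_2)$, so the indicator terms contribute $O(1)$. The parity restriction leaves $O(Tp)$, $O(p)$ and $O(T)$ cumulant terms respectively. All these sums are bounded, because $JTp\le\Delta^2$.

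Their Assumption 8 concerns
$$
T^{-1/2}\sum_tF_te_{tij}=\Delta^{-1/2}\sum_mg_mr_{mi}c_{mj},\qquad g_m=T^{-1/2}\sum_tF_tf_{mt}.
$$
The $g_m$ are i.i.d. with unit variance and $\mathbb Eg_m^4\le3$. The same covariance formula therefore holds, with $|\chi|\le3J/\Delta^2$ and with parity in rows and columns. Each sum has at most $p$ cumulant terms, so it is bounded. ∎

## S.D The Role of Each Condition

**Proof of Theorem 3(I) and (II).** Call $U=p_1^{-\delta_1/2}R$ *typical* if it has at most $2s_1$ nonzero rows and $\|U^\top U-I\|\le\nu$. By Lemma 1, this has probability tending to one. We claim that every fixed projection $P$ satisfies
$$
\Pr(U\text{ is typical and }\|P_R-P\|\le1/4)\le C_0e^{-c_0d_1}. \tag{S.10}
$$

If this event is nonempty, let $x$ be the first column of one matrix in it. Every $U$ in the event then has $\|U^\top x\|\ge1/2$. By (S.3), this has probability at most $C_0e^{-c_0s_1}$.

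The entries of $U$ and $x$ are $O(s_1^{-1/2})$. So the event also requires at least $c_0s_1$ of the rows in the support of $x$ to be active. That support has at most $2s_1$ rows, so the probability is at most $4^{s_1}(s_1/p_1)^{c_0s_1}$. The smaller of the two bounds gives (S.10), after adjusting the constants.

Now condition on $(C,\mathbf F,y)$, which is independent of $R$, and apply Lemma 4 with $\vartheta=R$. For (I), the observation is $\mathbf X$, and $\|m(\vartheta)\|^2=O_p(T\kappa)$.

For (II), the observation is $\sum_ty_{t+h}X_t/\|y\|$, whose noise has i.i.d. standard normal entries. We have $\|\mathbf F^\top y\|=O_p(T\rho+\sqrt T)$. Also $\|y\|^2\ge\|(I-P_F)\varepsilon\|^2\ge T/2$ with probability tending to one. Thus $\|m(\vartheta)\|^2=O_p\{\kappa(1+T\rho^2)\}$.

In both cases $\|m(\vartheta)\|^2=o_p(d_1)$. Taking $L=c_0d_1/2$ completes the proof. ∎

**Proof of Theorem 3(III).** Let $J=\lfloor\min(\Delta,T/4)\rfloor$. Draw $J-1$ independent copies of $(C,\mathbf F)$, and put
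$$
E_t=R\sum_{j=1}^{J-1}F_{jt}C_j^\top.
$$
Each entry has variance at most one. Collect the true and copied factor paths in $\Phi\in\mathbb R^{T\times J}$ and the column loadings in $\Gamma\in\mathbb R^{p_2\times J}$, with the true ones first. Then $\mathbf X$ is a function of $R$ and $\Phi\Gamma^\top$.

Let $Q$ be an independent Haar orthogonal matrix of order $J$, and reveal $R$, $\Phi Q$ and $\Gamma Q$. These determine $\mathbf X$. By Gaussian rotation invariance, they are independent of $Q$. The true factor path is $(\Phi Q)\vartheta$, where $\vartheta=Q^\top e_1$ is conditionally uniform on the unit sphere.

With probability tending to one, the singular values of $\Phi Q$ lie in $[\sqrt T/3,2\sqrt T]$. On this event, $\|\widehat P_FP_F\|>r$ forces $|\langle x,\vartheta\rangle|>r/6$ for a unit vector $x$ determined by $\widehat P_F$ and $\Phi Q$. The spherical cap bound gives $\pi_0\le2e^{-Jr^2/72}$.

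The mean of $y$ has squared norm at most $4T\rho^2=o(J)$. Lemma 4 with $L=Jr^2/144$ now gives the result. The argument uses no randomness in $R$, so it also covers the vector model $p_1=1$, $R=1$. ∎
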